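# The Least Number of Variables in a Zero-Gap Conjugate Dual of a Reverse Convex Program

Claude

*Autonomous unpublished manuscript*

Thach's quasiconjugate turns convex minimization under one reverse convex constraint in $\mathbb R^n$ into quasiconvex maximization over a convex set in $\mathbb R^n$, with no duality gap. We determine how many dual variables are needed to make the dual objective convex, or to admit more constraints. Our programs have $n\ge2$ variables, a finite convex objective whose only minimizer is the origin, and $k$ excluded convex neighborhoods of the origin inside the unit ball. A dual must transform the objective and the feasible set separately, and its objective must be finite and locally Lipschitz on the whole space. For a convex dual objective, the least number of variables is exactly $n+3$ if $k=1$ and $2n+2$ if $k\ge2$. For a quasiconvex one, it is exactly $n$ and $2n$, respectively. Of these four cases, only Thach's admits a semialgebraic dual, however many variables are allowed.

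## 1. Introduction

Maximizing a convex function over a convex set is called a concave program. Minimizing a convex function outside an open convex set is called a reverse convex program. Thach [11] connected the two through the quasiconjugate

$$g^H(v)=-\inf\{g(x):\langle v,x\rangle\ge1\}\qquad(v\ne0).$$

For a program in his standard form, he proved that

$$-\min\{g(x):x\notin\operatorname{int}G\}=\max\{g^H(v):v\in G^\circ\},\tag{1}$$

where $G^\circ$ is the polar of $G$. He concluded that the two kinds of program are equally difficult. Other dualities for reverse convex programs have since been developed (see [5, 6, 9, 12]).

Formula (1) keeps the number of variables, and it transforms the objective and the constraint independently of each other. It has two limitations. The function $g^H$ is in general only quasiconvex, even for convex $g$, so the dual need not be a true concave program. Also, only one reverse convex constraint is allowed.

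Our purpose is to find the exact price of removing either limitation. We consider all zero-gap dualities that transform the objective and the feasible set separately. For the normalized programs of Section 2, with $n\ge2$, the least number of dual variables is as follows.

| Dual objective (finite on the whole space) | One constraint | $k\ge2$ constraints |
|---|---|---|
| quasiconvex and locally Lipschitz | $n$ | $2n$ |
| convex | $n+3$ | $2n+2$ |

The upper bound $n$ is Thach's. The other three upper bounds and all four lower bounds are proved here. The lower bounds do not assume that the dual depends continuously, or even measurably, on the primal data.

Section 2 contains the definitions and main statements, and Section 3 the constructions. Sections 4 and 5 prove the lower bounds for one and for two constraints. Section 6 applies the method to semialgebraic duals. Section 7 discusses the hypotheses and earlier work.

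## 2. Duals of Reverse Convex Programs

Throughout, $n\ge2$ and $B$ is the closed Euclidean unit ball of $\mathbb R^n$. We write $|\cdot|$ for the norm of a vector and for the measure of a set.

**Definition 2.1.** An *objective* is a convex function $g:\mathbb R^n\to\mathbb R$ whose only minimizer is $0$. We denote by $\mathcal F_k$ the family of sets

$$F=\mathbb R^n\setminus(\operatorname{int}G_1\cup\dots\cup\operatorname{int}G_k),$$

where each $G_i\subset B$ is compact and convex with $0\in\operatorname{int}G_i$. We put $\operatorname{val}(g,F)=\min_Fg$.

Clearly $\mathcal F_1\subset\mathcal F_2\subset\cdots$. For $\theta\in S^{n-1}$, let $\rho_F(\theta)\in(0,1]$ be the least $\rho>0$ with $\rho\theta\in F$. The function $\rho_F$ is the maximum of the radial functions of the $G_i$, so it is Lipschitz. An objective has bounded level sets and is nondecreasing along rays from $0$. Hence

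$$\operatorname{val}(g,F)=\min_{\theta\in S^{n-1}}g(\rho_F(\theta)\theta).\tag{2}$$

**Definition 2.2.** A *dual for $\mathcal F_k$ in $m$ variables* assigns a function $g^\#:\mathbb R^m\to\mathbb R$ to each objective $g$, and a nonempty compact convex set $F^\#\subset\mathbb R^m$ to each $F\in\mathcal F_k$, so that

$$\max\{g^\#(v):v\in F^\#\}=-\operatorname{val}(g,F)\qquad\text{for all }g,F.\tag{3}$$

The dual is *convex* if every $g^\#$ is convex. It is *Lipschitz quasiconvex* if every $g^\#$ is quasiconvex and locally Lipschitz, with constants that may depend on $g$.

**Example 2.1.** For $F=\mathbb R^n\setminus\operatorname{int}G\in\mathcal F_1$, put

$$F^\#=G^\circ,\qquad g^\#=\max\{g^H,-M\},\qquad M=\max_Bg,$$

where $g^H(0)=-\infty$. Then $g^\#$ is quasiconvex [11, Theorem 3.1]. Since $\operatorname{val}(g,F)\le M$, (1) gives (3).

To see that $g^\#$ is Lipschitz, choose $c$ with $\{g\le M\}\subset cB$, and let $\eta=|v-v'|\le1/(2c)$. If $g^\#(v)>-M$, then $g^\#(v)=-g(x)$ for some $x\in cB$ with $\langle v,x\rangle\ge1$. The point $x'=x/(1-c\eta)$ satisfies $\langle v',x'\rangle\ge1$ and $|x'-x|\le2c^2\eta$. So $g^\#(v')\ge g^\#(v)-C\eta$, with $C$ depending only on $g$. This inequality is trivial if $g^\#(v)=-M$. Thus $\mathcal F_1$ has a Lipschitz quasiconvex dual in $n$ variables.

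**Theorem 2.1.** *Let $n\ge2$ and $k\ge2$.*

(i) *$\mathcal F_1$ has a Lipschitz quasiconvex dual in $m$ variables if and only if $m\ge n$.*

(ii) *$\mathcal F_1$ has a convex dual in $m$ variables if and only if $m\ge n+3$.*

(iii) *$\mathcal F_k$ has a Lipschitz quasiconvex dual in $m$ variables if and only if $m\ge2n$.*

(iv) *$\mathcal F_k$ has a convex dual in $m$ variables if and only if $m\ge2n+2$.*

**Definition 2.3.** A dual is *semialgebraic* if it sends semialgebraic one-parameter families $(g_s)$ and $(F_s)$ to semialgebraic families $(g_s^\#)$ and $(F_s^\#)$.

By the Tarski–Seidenberg theorem, this holds for any dual given by a fixed finite formula built from algebraic operations, infima and suprema. In particular, it holds for Example 2.1.

**Theorem 2.2.** *Whatever the number of variables, $\mathcal F_1$ has no semialgebraic convex dual, and $\mathcal F_2$ has no semialgebraic Lipschitz quasiconvex dual.*

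## 3. Construction of Duals

Idle variables can always be added, so it suffices to construct duals with the least values of $m$. We write $\overline{\dim}$ for upper box dimension. Families of compact sets carry the Hausdorff metric.

We use the following theorem of Balka and Keleti. It is [2, Theorem 4.3] applied to a cube with Hölder exponent $2$, followed by a dilation.

**Lemma 3.1.** *Let $X$ be a compact metric space with $2\,\overline{\dim}\,X<N$. Then there are a compact set $Z\subset\mathbb R^N$ and a surjection $\pi:Z\to X$ such that $\operatorname{dist}(\pi(z),\pi(z'))\le|z-z'|^2$ for all $z,z'\in Z$.*

For $z\in\mathbb R^N$, define an affine function on $\mathbb R^N\times\mathbb R$ by

$$\ell_z(y,t)=t-2\langle y,z\rangle+|z|^2=t-|y|^2+|y-z|^2.$$

**Lemma 3.2.** *Let $\mathcal A$ be a compact family of nonempty compact subsets of $\mathbb R^n$ with $2\,\overline{\dim}\,\mathcal A<N$. Suppose that for every $F\in\mathcal F_k$ and $p\in\partial F$, some $A\in\mathcal A$ satisfies $p\in A\subset F$. Then $\mathcal F_k$ has a convex dual in $N+1$ variables.*

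*Proof.* Take $\pi:Z\to\mathcal A$ from Lemma 3.1. Let $L$ be a Lipschitz constant of $g$ on a ball containing all members of $\mathcal A$, and put $\alpha(z)=\min_{\pi(z)}g$. Then $|\alpha(z)-\alpha(z')|\le L|z-z'|^2$. Define

$$g^\#=\max_{z\in Z}\{-\alpha(z)-L\ell_z\},\qquad F^\#=\operatorname{conv}\{(z,|z|^2):z\in Z,\ \pi(z)\subset F\}.$$

The function $g^\#$ is finite and convex, and $g^\#(z,|z|^2)=-\alpha(z)$ for $z\in Z$. The set $F^\#$ is compact because $F$ is closed. By convexity,

$$\max_{F^\#}g^\#=-\min\{\min_Ag:A\in\mathcal A,\ A\subset F\}.$$

By (2), $\operatorname{val}(g,F)$ is attained on $\partial F$. So the right side equals $-\operatorname{val}(g,F)$. ∎

For one constraint, we need a small family of sets that touches every hyperplane at every point of $B$. A family with $n$ smooth parameters would be too large. Series of Weierstrass type nearly halve the dimension.

**Proposition 3.1.** *For every $s>(n+1)/2$ there is a compact family $\mathcal A$ of nonempty compact convex subsets of $\mathbb R^n$, with $\overline{\dim}\,\mathcal A<s$, having the following property. If $P$ is a closed halfspace and $p\in B\cap\partial P$, then $p\in A\subset P$ for some $A\in\mathcal A$.*

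*Proof.* Fix an integer $q\ge4$ and put $\mu=q/2$. Let $\mathcal W$ consist of the functions on $[-1,1]$ of the form

$$\phi(t)=\frac q2t^2+c_0t+\sum_{j\ge1}c_j(q\mu)^{-j}\sin(\mu^jt+\beta_j).$$

Here the $c_j$ are integers with $|c_0|\le q+1$ and $|c_j|\le q$ for $j\ge1$, and $\beta_j\in\{0,\pi/2\}$. The series can be differentiated twice, and $\phi''\ge q-q\sum_{j\ge1}2^{-j}=0$. So each $\phi$ is convex.

The set $\mathcal W$ is compact in the uniform norm. Fixing the coefficients up to index $J$ divides it into at most $(2q+3)(4q+2)^J$ sets of diameter $O((q\mu)^{-J})$. Hence

$$\overline{\dim}\,\mathcal W\le\kappa_q:=\frac{\log(4q+2)}{\log(q^2/2)},\qquad \lim_{q\to\infty}\kappa_q=\frac12.$$

We claim that for any $t,\zeta\in[-1,1]$, some $\phi\in\mathcal W$ has $\phi'(t)=\zeta$. Let $c_0$ be an integer nearest to $\zeta-qt$, and put $r_0=\zeta-qt-c_0$. Suppose that $|r_{j-1}|\le q^{1-j}/2$. Choose $\beta_j$ so that $\gamma_j=\cos(\mu^jt+\beta_j)$ has modulus at least $1/2$. Let $c_j$ be an integer nearest to $q^jr_{j-1}/\gamma_j$. Then $|c_j|\le q$, and $r_j=r_{j-1}-c_jq^{-j}\gamma_j$ satisfies $|r_j|\le q^{-j}/2$. Since $\zeta-\phi'(t)=\lim r_j=0$, the claim follows.

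Now take the convex hulls of the graphs

$$x_n=c+\phi_1(x_1)+\dots+\phi_{n-1}(x_{n-1}),\qquad (x_1,\dots,x_{n-1})\in[-1,1]^{n-1},$$

where $\phi_i\in\mathcal W$ and $|c|\le1+n\max_{\mathcal W}\|\phi\|_\infty$. Let $\mathcal A$ consist of these sets and their images under signed permutations of the coordinates. The sets depend in a Lipschitz way on $(c,\phi_1,\dots,\phi_{n-1})$. So $\mathcal A$ is compact, and $\overline{\dim}\,\mathcal A\le1+(n-1)\kappa_q<s$ for large $q$.

Let $P$ and $p$ be given. After a signed permutation,

$$P=\Big\{x:x_n\ge p_n+\sum_{i<n}\zeta_i(x_i-p_i)\Big\},\qquad|\zeta_i|\le1.$$

Choose $\phi_i$ with $\phi_i'(p_i)=\zeta_i$, and choose $c$ so that the graph passes through $p$. By convexity the graph lies in $P$, and so does its convex hull. ∎

*Proof of existence in Theorem 2.1.* Part (i) is Example 2.1.

(ii) If $F=\mathbb R^n\setminus\operatorname{int}G$ and $p\in\partial F$, a supporting hyperplane of $G$ at $p$ bounds a closed halfspace contained in $F$. Apply Proposition 3.1 with $s=(n+2)/2$, and then Lemma 3.2 with $N=n+2$.

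(iv) Apply Lemma 3.2 to the one-point subsets of $B$, with $N=2n+1$.

(iii) Apply Lemma 3.1 to $S^{n-1}$ with $N=2n-1$. Let $Z_j$ be a translate of $\sqrt j\,Z$ for $j\ge1$. Place these sets at mutual distances at least $1$, with $\operatorname{dist}(0,Z_j)\to\infty$. We obtain a map $\theta$ from their union to $S^{n-1}$ which is surjective on each $Z_j$ and satisfies

$$j\,|\theta(z)-\theta(z')|\le|z-z'|^2\qquad(z,z'\in Z_j).$$

Put $\bar\ell_z=\min\{1,\max\{0,\ell_z\}\}$ and

$$g^\#(v)=\sup\Big\{-g\big(\bar\ell_z(v)\theta(z)\big):z\in\bigcup_jZ_j\Big\},\qquad v\in\mathbb R^{2n}.$$

Each term is a monotone function of an affine function, and the terms are uniformly bounded. So $g^\#$ is finite and quasiconvex. On a given bounded set, $\bar\ell_z\equiv1$ for all $z$ outside finitely many $Z_j$. So $g^\#$ is locally Lipschitz.

Given $F$, choose an integer $j\ge1$ that is a Lipschitz constant of $\rho_F$. Let $F^\#$ be the convex hull of the points

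$$v_{z'}=\big(z',|z'|^2+\rho_F(\theta(z'))\big),\qquad z'\in Z_j.$$

For every $z$ in the union we have

$$\ell_z(v_{z'})=\rho_F(\theta(z'))+|z-z'|^2\ge\rho_F(\theta(z)),$$

with equality when $z=z'$. Therefore

$$-g\big(\rho_F(\theta(z'))\theta(z')\big)\le g^\#(v_{z'})\le-\operatorname{val}(g,F).$$

Quasiconvexity and (2) now give (3). ∎

**Remark 3.1.** In (ii), an optimal extreme point $(z,|z|^2)$ of the dual specifies a convex set $\pi(z)\subset F$. Minimizing $g$ on this set solves the primal. So a primal solution is recovered by one convex program, as in [11].

## 4. Test Programs and Lower Bounds for One Constraint

Let $e$ be the last coordinate vector. Let $\omega=(p,\xi_1,\xi_2)$ range over a small open ball $O\subset\mathbb R^{3n}$ centered at $(e/2,2e,2e)$. Write $\gamma_p$ for the gauge of $\operatorname{conv}(\{p\}\cup\frac14B)$, and define the objective

$$g_\omega=\max\{\gamma_p-1,\ 16(\gamma_p-1)\}.$$

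Let $F_\omega\in\mathcal F_2$ be given by $G_i=\{x\in B:\langle\xi_i,x-p\rangle\le0\}$ for $i=1,2$. It belongs to $\mathcal F_1$ when $\xi_1=\xi_2$. Accordingly, put $O_1=\{\omega\in O:\xi_1=\xi_2\}$, and $O_k=O$ for $k\ge2$. Primes will mark quantities attached to $\omega'$.

For small $O$, we have $\langle\xi_i',x\rangle\le\gamma_p(x)\langle\xi_i',p\rangle$ for all $x$, with equality on the ray through $p$. Outside $\operatorname{int}B$ we have $\gamma_p\ge1/|p|$, which is close to $2$. It follows that

$$\min_{F_{\omega'}}\gamma_p-1=\max_{i=1,2}\frac{\langle\xi_i',p'-p\rangle}{\langle\xi_i',p\rangle}.$$

Put

$$V(\omega,\omega')=\operatorname{val}(g_\omega,F_{\omega'}),\qquad\delta(\omega,\omega')=\max_{i=1,2}\langle\xi_i',p'-p\rangle.$$

The denominators above are close to $1$. For small $O$ we thus have $|\delta|\le1$ and

$$V(\omega,\omega)=0,\qquad V\ge8\delta\ \text{ if }\delta\ge0,\qquad V\ge2\delta\ \text{ if }\delta<0.\tag{4}$$

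**Lemma 4.1.** *Suppose that $\mathcal F_k$ has a Lipschitz quasiconvex dual in $N+1$ variables. Then $O_k$ is a countable union of sets, called pieces, with the following property. On each piece there are bounded functions $a,b$ with values in $\mathbb R^N$, and a bounded real function $\tau$, such that*

$$R(\omega,\omega'):=\langle a,b-b'\rangle+\tau-\tau'\tag{5}$$

*satisfies*

$$R\ge\delta\quad\text{whenever }\delta>0.\tag{6}$$

*If the dual is convex, they can be chosen so that, for all pairs in a piece,*

$$R\ge\max\{\delta,2\delta\}.\tag{7}$$

*Proof.* Let $v_\omega$ maximize $g_\omega^\#$ on $F_\omega^\#$. By (3),

$$g_\omega^\#(v_\omega)=0,\qquad g_\omega^\#(v_{\omega'})\le-V(\omega,\omega').$$

Since $\operatorname{val}(g_\omega,\mathbb R^n\setminus\operatorname{int}B)>0$, the convex set $K_\omega=\{g_\omega^\#<0\}$ is nonempty. It does not contain $v_\omega$. Choose a unit vector $u_\omega$ with $\langle u_\omega,v-v_\omega\rangle\le0$ for all $v\in K_\omega$.

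Classify $\omega$ by an integer $j\ge1$ such that $|v_\omega|\le j$ and $g_\omega^\#$ is $j$-Lipschitz on the ball of radius $j+1$ about $0$. If $\omega,\omega'$ are in one class and $\delta>0$, then (4) gives $v_{\omega'}+(\delta/j)u_\omega\in K_\omega$. Hence

$$\langle u_\omega,v_\omega-v_{\omega'}\rangle\ge\delta/j.$$

Subdivide the classes according to the index and sign of a coordinate of $u_\omega$ of largest modulus. After a signed permutation of coordinates on each piece, $u_\omega=\lambda_\omega(a,1)$ with $(N+1)^{-1/2}\le\lambda_\omega\le1$. Setting $(b,\tau)=jv_\omega$ gives (6).

In the convex case, take instead $u_\omega\in\partial g_\omega^\#(v_\omega)$. This vector is nonzero because $K_\omega\neq\varnothing$, and

$$\langle u_\omega,v_\omega-v_{\omega'}\rangle\ge V(\omega,\omega').$$

Form countably many pieces on which $u_\omega,v_\omega$ are bounded and, after a signed permutation, $u_\omega=\lambda_\omega(a,1)$ with $\lambda\le\lambda_\omega<2\lambda$. Here $\lambda>0$ is constant on the piece. Set $(b,\tau)=\lambda v_\omega/2$. Then $R\ge\lambda V/(2\lambda_\omega)$. The factor $\lambda/(2\lambda_\omega)$ lies in $(1/4,1/2]$, so (4) gives (7). ∎

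As in Minty's parametrization of monotone sets [7], we put $y=a+b$. Then

$$R(\omega,\omega')+R(\omega',\omega)=\langle a-a',b-b'\rangle\le\tfrac14|y-y'|^2.\tag{8}$$

*Proof of the lower bounds in Theorem 2.1(i), (ii).* Let $N=m-1$. We use the parameters $\omega=(\rho\theta,2\theta,2\theta)$, with $(\rho,\theta)$ near $(1/2,e)$ in $\mathbb R\times S^{n-1}$. For these,

$$\delta(\omega,\omega')=2(\rho'-\rho)+\rho|\theta-\theta'|^2.$$

(i) Fix $\rho=1/2$. By (6) and (8), $|\theta-\theta'|\le|y-y'|$ on each piece. So a nonempty open subset of $S^{n-1}$ is a countable union of Lipschitz images of subsets of $\mathbb R^N$. This forces $N\ge n-1$.

(ii) For $\rho'\ge\rho$, (7) bounds the left side of (8) below by

$$2\delta(\omega,\omega')+\delta(\omega',\omega)=2(\rho'-\rho)+(2\rho+\rho')|\theta-\theta'|^2.$$

Hence, on each piece,

$$|\rho-\rho'|+|\theta-\theta'|^2\le|y-y'|^2.\tag{9}$$

Suppose that $m\le n+2$. Adding idle variables, we may take $N=n+1$. By (9), $(\rho,\theta)$ is a function $\Theta(y)$ on a given piece. This function extends, still satisfying (9), to the compact closure $Y$ of the set of values of $y$. We show that $\Theta(Y)$ is null in $\mathbb R\times S^{n-1}$.

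For $y_0\in Y$, let $B(y_0,r)$ be the closed ball of radius $r$ about $y_0$. By (9), $\Theta(Y\cap B(y_0,r))$ has measure at most $Cr^2r^{n-1}=Cr^N$. In particular, $\Theta$ maps null sets to null sets.

Let $y_0$ be a density point of $Y$, and fix an integer $J\ge1$. For small $r$, every point of $B(y_0,r)$ is within $r/J$ of $Y$. So each $y\in Y\cap B(y_0,r)$ is joined to $y_0$ by a chain in $Y$ with $J$ steps, each of length at most $3r/J$. Summing (9) along the chain gives $|\rho(y)-\rho(y_0)|\le9r^2/J$. Therefore

$$|\Theta(Y\cap B(y_0,r))|\le Cr^N/J.$$

By Vitali's theorem, disjoint balls of this kind, with radii at most $1$, cover almost all of $Y$. Hence $|\Theta(Y)|\le C'/J$ with $C'$ independent of $J$, and $\Theta(Y)$ is null.

Countably many null sets cannot cover a neighborhood of $(1/2,e)$. So $m\ge n+3$. ∎

## 5. Lower Bounds for Two Constraints

With two constraints, the parameters whose values of $y$ are close may form sets of many different shapes. We therefore need a volume estimate that does not depend on shape.

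Let $d\ge1$. For points $\sigma=(x,t,\zeta_1,\zeta_2)$ of $\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R^d$ and $i=1,2$, put

$$h_i=t+\langle\zeta_i,x\rangle,\qquad\Delta_i(\sigma,\sigma')=t+\langle\zeta_i',x\rangle-h_i'.$$

Replacing the coordinate $t$ by $h_1$, or by $h_2$, preserves Lebesgue measure.

**Lemma 5.1.** *Let $\Sigma$ be a Borel subset of a fixed ball in $\mathbb R^{3d+1}$, and let $\varepsilon>0$. Suppose that $\Delta_1,\Delta_2\le\varepsilon$ on $\Sigma\times\Sigma$. Then*

$$|\Sigma|\le C\varepsilon^{d+1}.\tag{10}$$

*If moreover $(\zeta_1,h_1)$ lies in a Borel set $E\subset\mathbb R^{d+1}$ for all $\sigma\in\Sigma$, then*

$$|\Sigma|\le C\varepsilon^d\big(\eta\varepsilon+\eta^{-d}|E|\big)\qquad(0<\eta<1).\tag{11}$$

*The constant $C$ depends only on $d$ and the ball.*

*Proof.* We may assume $\Sigma\ne\varnothing$. Let $T\subset\mathbb R^d$ be a fixed closed ball containing all the $\zeta_i$. Define the convex function $\psi(\zeta)=\sup_\Sigma(t+\langle\zeta,x\rangle)$ and the convex bodies

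$$S_x=\Big\{\zeta\in T:\psi(\zeta)-\langle\zeta,x\rangle\le\min_T\big(\psi-\langle\cdot,x\rangle\big)+\varepsilon\Big\}.$$

For $\sigma\in\Sigma$ we have $\psi(\zeta_i)-\varepsilon\le h_i\le\psi(\zeta_i)$ and $\psi-\langle\cdot,x\rangle\ge t$. Hence $\zeta_1,\zeta_2\in S_x$.

Let $\chi(\zeta)\in[0,1]$ be the proportion of $h\in[\psi(\zeta)-\varepsilon,\psi(\zeta)]$ for which $(\zeta,h)\in E$. For (10), take $E=\mathbb R^{d+1}$, so that $\chi=1$. By Fubini's theorem,

$$|\Sigma|\le\varepsilon\int|S_x|\int_{S_x}\chi(\zeta)\,d\zeta\,dx.\tag{12}$$

Put $S_x^\eta=\{\zeta:\zeta+\eta(S_x-S_x)\subset S_x\}$. A convex body $S\subset\mathbb R^d$ with centroid $0$ satisfies $S-S\subset(d+1)S$ (see [8]). So, for $\eta<1/(d+1)$, the set $S_x^\eta$ contains a homothetic copy of $S_x$ with ratio $1-(d+1)\eta$. Thus, for all $\eta\in(0,1)$,

$$|S_x\setminus S_x^\eta|\le d(d+1)\eta\,|S_x|.\tag{13}$$

Fix $\zeta$ and let $X=\{x:\zeta\in S_x^\eta\}$. Take $x,x'\in X$ and $\nu\in S_x-S_x$. Since $\zeta\in S_{x'}$ and $\zeta+\eta\nu\in S_x$,

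$$\eta\langle\nu,x'\rangle-\varepsilon\le\psi(\zeta+\eta\nu)-\psi(\zeta)\le\eta\langle\nu,x\rangle+\varepsilon.$$

So $X-x\subset(2\varepsilon/\eta)(S_x-S_x)^\circ$. The Blaschke–Santaló inequality [8] bounds $|K||K^\circ|$ by a constant depending on $d$, for convex bodies $K=-K$. It gives $|X||S_x|\le C(\varepsilon/\eta)^d$ for every $x\in X$. Hence $\int_X|S_x|\,dx\le C(\varepsilon/\eta)^d$. Multiplying by $\chi(\zeta)$ and integrating over $T$, we obtain

$$\int|S_x|\int_{S_x^\eta}\chi\,d\zeta\,dx\le C(\varepsilon/\eta)^d\int_T\chi.\tag{14}$$

With $\chi=1$ and $\eta=1/(2d(d+1))$, (13) and (14) yield $\int|S_x|^2dx\le C\varepsilon^d$. By (12), this proves (10).

For (11), split the inner integral in (12) between $S_x\setminus S_x^\eta$ and $S_x^\eta$. The first part contributes at most $C\eta\varepsilon^{d+1}$, by (13) and the bound just proved. The second contributes at most $C\varepsilon^d\eta^{-d}|E|$, by (14) and $\varepsilon\int_T\chi\le|E|$. ∎

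**Proposition 5.1.** *Let $N\le2d$, and let $\Omega\subset\mathbb R^{3d+1}$ be bounded. Let $a,b:\Omega\to\mathbb R^N$ and $\tau:\Omega\to\mathbb R$ be bounded, and define $R$ by (5). Suppose that, for $\sigma,\sigma'\in\Omega$ and $i=1,2$,*

$$\Delta_i(\sigma,\sigma')>0\ \Longrightarrow\ R(\sigma,\sigma')\ge\Delta_i(\sigma,\sigma').\tag{15}$$

*Then $\Omega$ is a null set.*

*Proof.* We may take $N=2d$. Condition (15) passes to the closure of the graph of $(a,b,\tau)$, which is compact. Select the lexicographically least point in each fiber of this closure. We may then assume that $\Omega$ is compact and that $a,b,\tau$ are Borel. Suppose that $|\Omega|>0$.

*Step 1: cells.* Put $y=a+b$. For $z\in\mathbb R^N$, define

$$W_\sigma(z)=\tau-\tfrac12|z-b|^2,\qquad U_\sigma(z)=W_\sigma(z)+\tfrac12|z-y|^2.$$

The function $U_\sigma$ is affine, and expanding the squares gives

$$U_\sigma(z)-W_{\sigma'}(z)=R(\sigma,\sigma')+\tfrac12|z-a-b'|^2.\tag{16}$$

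Let $0<r<1$ and $\varepsilon=r^2$. Partition $\mathbb R^N$ into cubes $Q$ of side $r$, with centers $z_Q$. For integers $j$, define the *cells*

$$\Sigma_{Q,j}=\{\sigma\in\Omega:y\in Q,\ j\varepsilon\le W_\sigma(z_Q)<(j+1)\varepsilon\}.$$

There are $O(r^{-N}\varepsilon^{-1})=O(\varepsilon^{-d-1})$ nonempty cells. By (15), and by (16) at $z=z_Q$, any two points of a cell satisfy

$$\Delta_1,\Delta_2\le(N+1)\varepsilon.\tag{17}$$

So each cell has measure $O(\varepsilon^{d+1})$. We shall improve this to $o(\varepsilon^{d+1})$ on a fixed subset of $\Omega$ of positive measure.

*Step 2: concave envelopes.* For $(\zeta,h)\in\mathbb R^{d+1}$, put

$$w_{\zeta,h}(z)=\inf\big\{U_\sigma(z)-(t+\langle\zeta,x\rangle-h):\sigma\in\Omega,\ t+\langle\zeta,x\rangle>h\big\}.$$

This is upper semicontinuous in $(\zeta,h,z)$. Each $w_{\zeta,h}$ is either finite and concave or identically $+\infty$. Moreover,

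$$w_{\zeta,h'}\ge w_{\zeta,h}+h'-h\qquad(h'\ge h).\tag{18}$$

Let $\sigma\in\Omega$. By (15) and (16), $w_{\zeta_i,h_i}\ge W_\sigma$. By definition, $w_{\zeta_i,h}\le U_\sigma$ for $h<h_i$.

For fixed $\zeta$, the monotone functions $h\mapsto w_{\zeta,h}(z)$, with $z$ rational, are all continuous outside one countable set. By Fubini's theorem we may therefore delete a null set from $\Omega$, leaving $w$ unchanged, and obtain

$$W_\sigma\le w_{\zeta_i,h_i}\le U_\sigma\qquad(\sigma\in\Omega,\ i=1,2).\tag{19}$$

The upper bound is obtained first at rational points, and then everywhere by continuity.

*Step 3: absolute continuity.* We claim that, under each map $\sigma\mapsto(\zeta_i,h_i,y)$, the preimage of a null set is null. By symmetry and inner regularity, it suffices to treat $i=1$ and a compact null set $E\subset\mathbb R^{d+1}\times\mathbb R^N$.

Let $E_Q$ be the projection of $E\cap(\mathbb R^{d+1}\times\overline Q)$ to $\mathbb R^{d+1}$. The disjoint sets $E_Q\times Q$ lie within distance $\sqrt N\,r$ of $E$. Since $|Q|=\varepsilon^d$,

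$$\varepsilon^d\sum_Q|E_Q|\to0\qquad(r\to0).$$

If $\sigma\in\Sigma_{Q,j}$ is mapped into $E$, then by (19) the pair $(\zeta_1,h_1)$ lies in

$$E_{Q,j}=\{(\zeta,h)\in E_Q:|w_{\zeta,h}(z_Q)-j\varepsilon|\le(N+1)\varepsilon\}.$$

For fixed $Q$, a point belongs to at most $2N+3$ of these sets. Apply (11) to the part of each cell that is mapped into $E$, and sum over the cells. The preimage of $E$ has measure at most

$$C\eta+C\eta^{-d}\varepsilon^d\sum_Q|E_Q|.$$

Letting $r\to0$ and then $\eta\to0$ proves the claim.

*Step 4: second-order expansions.* By Alexandrov's theorem [4], a finite concave function has a second-order Taylor expansion almost everywhere. Let $\Lambda(\zeta,h,z)$ be the Hessian of $w_{\zeta,h}$ at $z$, where such an expansion exists. It is a Borel function on a Borel set. By Fubini's theorem and Step 3, it is defined at both points $(\zeta_i,h_i,y)$ for almost every $\sigma\in\Omega$. The affine part of the expansion is determined by (19), so

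$$w_{\zeta_i,h_i}(z)=U_\sigma(z)+\tfrac12\big\langle\Lambda(\zeta_i,h_i,y)(z-y),z-y\big\rangle+o(|z-y|^2).\tag{20}$$

By the theorems of Egorov and Lusin, there is a compact set $\Omega_0\subset\Omega$ of positive measure on which:

- the remainders in (20) are uniform;
- both points $(\zeta_i,h_i,y)$ lie in a fixed compact set on which $\Lambda$ is continuous;
- $|\zeta_1-\zeta_2|$ is bounded away from $0$.

Let $\sigma,\sigma'\in\Omega_0$ lie in one cell and have the same $\zeta_1$, $\zeta_2$ and $h_1$. Then $|y-y'|=O(r)$, and $|h_2-h_2'|=O(\varepsilon)$ by (17). So corresponding Hessians differ by $o(1)$ as $r\to0$. Evaluate (20) for both $\sigma$ and $\sigma'$ at $\bar z=(y+y')/2$. Since $\bar z-y=-(\bar z-y')$, the quadratic terms cancel up to $o(\varepsilon)$. Thus

$$w_{\zeta_i,h_i}(\bar z)-w_{\zeta_i,h_i'}(\bar z)=U_\sigma(\bar z)-U_{\sigma'}(\bar z)+o(\varepsilon)\qquad(i=1,2).$$

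For $i=1$ the left side is zero. Hence for $i=2$ it is $o(\varepsilon)$. By (18),

$$|h_2-h_2'|=o(\varepsilon),\tag{21}$$

uniformly over all such pairs.

*Step 5: disjoint translates.* Put $\nu=(\zeta_2-\zeta_1)/|\zeta_2-\zeta_1|^2$, which is bounded on $\Omega_0$. Define

$$\Psi_s(x,t,\zeta_1,\zeta_2)=(x+s\nu,\ t-s\langle\zeta_1,\nu\rangle,\ \zeta_1,\ \zeta_2).$$

This map preserves measure, fixes $\zeta_1,\zeta_2,h_1$, and adds $s$ to $h_2$.

Fix an integer $J\ge1$. For small $r$ and every cell $\Sigma$, the sets $\Psi_{l\varepsilon/J}(\Sigma\cap\Omega_0)$, $0\le l<J$, are pairwise disjoint by (21). On their union, (17) gives $\Delta_1,\Delta_2\le C\varepsilon$, with $C$ independent of $J$ and $r$. By (10),

$$|\Sigma\cap\Omega_0|\le C\varepsilon^{d+1}/J.$$

Summing over the cells gives $|\Omega_0|\le C/J$. Since $J$ is arbitrary, this contradicts $|\Omega_0|>0$. ∎

*Proof of the lower bounds in Theorem 2.1(iii), (iv).* Let $N=m-1$, and take the pieces from Lemma 4.1.

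(iii) Put $d=n-1$, $p=-\frac12(x,t)$ and $\xi_i=2(\zeta_i,1)$. Here $\sigma$ ranges over a small neighborhood of $(0,-1,0,0)$. Then $\delta=\max_i\Delta_i$, so (6) implies (15) on each piece. If $N\le2d$, Proposition 5.1 makes this neighborhood a countable union of null sets. Hence $N\ge2n-1$.

(iv) Put $d=n$, $x=-p$ and $\zeta_i=\xi_i$, and adjoin a free coordinate $t\in(0,1)$. By (7),

$$\Delta_i=t-t'+\langle\xi_i',p'-p\rangle\le t-t'+R(\omega,\omega').$$

So (15) holds on the product of each piece with $(0,1)$, once $\tau$ is replaced by $\tau+t$. These products cover a nonempty open set. Hence $N\ge2n+1$. ∎

The proof of Theorem 2.1 is complete.

## 6. Application to Semialgebraic Duals

*Proof of Theorem 2.2.* For a convex dual of $\mathcal F_1$, use the curve

$$\omega(s)=(e/2+se,\ 2e,\ 2e).$$

For a Lipschitz quasiconvex dual of $\mathcal F_2$, use

$$\omega(s)=(e/2+se_1,\ 2e+\alpha e_1,\ 2e-\alpha e_1),$$

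where $e_1$ is the first coordinate vector and $\alpha>0$ is small. In both cases $s$ ranges over a short interval about $0$. We have $\delta=2(s'-s)$ in the first case and $\delta=\alpha|s-s'|$ in the second. By (7) or (6), respectively, and by (8), there is $c>0$ such that on each piece

$$c|s-s'|\le\langle a-a',b-b'\rangle.\tag{22}$$

The test programs form semialgebraic families. If the dual is semialgebraic, the vectors $v_{\omega(s)}$ and $u_{\omega(s)}$ in Lemma 4.1 can be chosen to be semialgebraic functions of $s$, by definable choice. Such functions are $C^1$ outside a finite set (see [10] for both facts). So they are Lipschitz on some nondegenerate compact interval $I$.

On each piece, $\lambda_\omega$ is bounded away from $0$, so $a$ and $b$ are Lipschitz in $s\in I$. Then (22) gives $c|s-s'|\le C|s-s'|^2$. Each piece therefore contains only finitely many points $\omega(s)$ with $s\in I$. This is impossible, because there are only countably many pieces. ∎

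## 7. Discussion

The closest earlier result is formula (1), from [11]. Thach [12] extended zero-gap duality to general objectives over the complement of one convex set. Lemaire [5] gave a duality based on ordinary convex conjugates, and Martínez-Legaz and Volle [6] treated several d.c. constraints. Singer's book [9] surveys the subject. These works construct particular duals. We know of no earlier lower bound on the number of variables that applies to all duals in the sense of Definition 2.2.

Passing from a concave program to a reverse convex program is much easier. Let $f$ be finite and convex, and let $D\subset B$ be a nonempty compact convex set with support function $h_D$. Put $f_B^*(u)=\max_{x\in B}(\langle u,x\rangle-f(x))$. Toland's duality [13] gives

$$-\max_Df=\inf\{f_B^*(u)-s:s\le h_D(u)\}.$$

The right side has a finite convex objective and one reverse convex constraint, although it is not normalized as in Section 2. It is explicit and uses one additional variable. By Theorems 2.1(ii) and 2.2, the opposite passage needs three additional variables and has no semialgebraic formula.

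The separate treatment of $g$ and $F$ is essential. Without it, the constant objective $-\operatorname{val}(g,F)$ would be a dual. This requirement also explains why Theorem 2.1(iii) is compatible with Tuy's reduction of several reverse convex constraints to one, using one extra variable [14]. That reduction creates a new convex constraint from the data of $F$. When this constraint is absorbed into the objective, the quasiconjugate depends on $F$.

Some regularity of $g^\#$ is also essential. Let $\pi$ map a Cantor subset $Z$ of a circle continuously onto $B$, and put $F^\#=\operatorname{conv}\pi^{-1}(F)$. Let $g^\#$ be the quasiconvex hull, in the sense of [11], of the function equal to $-g\circ\pi$ on $Z$ and to $-g(0)$ elsewhere. No point of $Z$ is in the convex hull of the others, so $g^\#=-g\circ\pi$ on $Z$. Thus (3) holds with only two variables.

Several ideas in the proofs come from elsewhere. Maps onto large sets with Hölder exponent greater than one go back to Whitney's example [15], and we use them in the form given in [2]. The density argument in Section 4 is of the kind used for endpoint versions of Sard's theorem, as in Bates [3]. Pairing a section of a convex function with a polar set, as in Lemma 5.1, is related to the pairing of caps in polytope approximation [1].

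Finally, the constructions of Section 3 are existence results, and we do not propose them as algorithms. The lower bounds concern the form of a duality and make no claim about running time.
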